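\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\slpn}{\mathrm{SLPN}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ba}{\mathbf{a}}
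\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Tst}{\mathcal{T}}
\newcommand{\gaus}{\mathcal{N}(\mathbf{0},\mathbf{I})}
\newcommand{\ii}{\mathrm{i}}

\title{Cryptography from the Worst-Case Hardness of Agnostically Learning Halfspaces and ReLU Regression under Gaussian and Arbitrary Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known near-optimal lower bounds for agnostically learning halfspaces under the Gaussian distribution are derived from cryptographic assumptions. We prove a converse. Suppose that learning halfspaces on $\R^n$ to error $\opt+1/\poly(n)$ under the Gaussian requires circuits of size $n^{\omega(\sqrt n)}$, in the worst case over the labels. Then Learning Parity with Noise (LPN) and Learning with Errors (LWE) are hard on average at high noise rates, and one-way functions exist. If size $n^{\omega(n^{2/3})}$ is required, then public-key encryption exists. Both hypotheses are weaker than the lower bound that Diakonikolas, Kane and Ren obtain from sub-exponential LWE. The same conclusions follow from the hardness of ReLU regression. They also follow from hardness under any fixed marginal on the Boolean cube or on a polynomially bounded grid, even one that cannot be sampled efficiently.
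\end{abstract}

\section{Introduction}

A halfspace is a function $f(\bx)=\sign(\langle\bw,\bx\rangle-\theta)$ on $\R^n$, where $\sign(0)=1$. Halfspaces are easy to learn from clean labels. In the agnostic model the labels are arbitrary, and the learner has to compete with the best halfspace. We study this task when the distribution of the examples is fixed in advance. The main case is the standard Gaussian $\gaus$.

\begin{problem}[Agnostically Learning Halfspaces under a Marginal $D$]\label{prob:ltf}
We receive i.i.d.\ samples $(\bx,y)\in\R^n\times\{\pm1\}$, where $\bx\sim D$ and the law of $y$ given $\bx$ is arbitrary. With probability at least $2/3$, we must output a hypothesis $h$ with $\pr[h(\bx)\ne y]\le\opt+\eps$, where $\opt$ is the least error of a halfspace.
\end{problem}

Its real-valued counterpart concerns ReLUs, the functions $\max\{0,\langle\bw,\bx\rangle-\theta\}$.

\begin{problem}[ReLU Regression under a Marginal $D$]\label{prob:relu}
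The setting is the same, with $y\in[-1,1]$. We must output $h$ with $\E[(h(\bx)-y)^2]\le\opt+\eps$, where $\opt$ is the infimum of the squared errors of ReLUs.
\end{problem}

\paragraph{Prior Work on Problems~\ref{prob:ltf} and~\ref{prob:relu}}
Under the Gaussian, polynomial regression solves Problem~\ref{prob:ltf} in time $n^{O(1/\eps^2)}$ \cite{KKMS08,DKN10}, which is optimal for statistical query algorithms \cite{DKPZ21}. Exhaustive search takes time $(n/\eps)^{O(n)}$. On the Boolean cube, time $2^{o(n)}$ has recently been achieved \cite{Comp27}.

Lower bounds against general algorithms have come from cryptographic assumptions. Klivans and Kothari \cite{KK14} obtained $n^{\Omega(\log(1/\eps))}$ from sparse noisy parity. Diakonikolas, Kane and Ren \cite{DKR23} obtained a near-optimal bound from sub-exponential LWE; see also \cite{Tie23,HJ26}. At $\eps=n^{-a}$, with $a<0.49$, their bound is $2^{n^{2a-o(1)}}$. They prove the same bound for ReLU regression at $\eps=n^{-4a}$.

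The assumption in these theorems looks much stronger than the conclusion. LWE is hard on average, its instances are easy to sample, and it yields public-key encryption. Hardness of agnostic learning only says that each learner fails on some labeling. That labeling may depend on the learner and may have no efficient description.

\paragraph{Prior Work on Cryptography from Hardness of Learning}
\emph{Average-case} hardness of learning implies one-way functions \cite{IL90,BFKL93,HN23}. Whether the usual worst-case hardness does so is a long-standing question \cite{ABX08}, and for general circuit classes there is a relativization barrier \cite{Xia09}. Worst-case hardness under samplable marginals is known to imply that NP is hard on average for errorless algorithms \cite{HN21}, which is not known to suffice for cryptography.

The closest positive result concerns parities. Feldman, Gopalan, Khot and Ponnuswami \cite{FGKP09} reduce agnostic parity learning under the uniform distribution to LPN. They remove the adversarial noise by translating examples along a random subgroup. This relies on the marginal being uniform on a group and on the concepts being its characters. Reductions from worst-case decoding to LPN assume that the code is balanced \cite{BLVW19}, or take the noise to be random and assume that a dual problem is hard as well \cite{AGNTV26}. None of these results applies to halfspaces. We are left with the following question:
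\begin{center}
\emph{Can agnostically learning halfspaces be as hard as \cite{DKR23} predict\\ in a world without cryptography?}
\end{center}
We show that it cannot.

\subsection{Our Results}

Unless stated otherwise, learners and adversaries are Boolean circuits. A problem \emph{requires size $n^{\omega(\lambda(n))}$} if, for every constant $C$ and all large $n$, no circuit of size $n^{C\lambda(n)}$ solves it. LPN and LWE are defined in Section~\ref{sec:prelims}.

\begin{theorem}[Cryptography from Gaussian Halfspaces and ReLUs]\label{thm:gauss}
Consider Problem~\ref{prob:ltf} or Problem~\ref{prob:relu} with $D=\gaus$ and $\eps=n^{-c}$, for any constant $c>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose the problem requires size $n^{\omega(\sqrt n)}$. Then, for every constant $a>0$, LPN in dimension $d$ with noise rate $1/2-d^{-a}$ is hard. So is LWE in dimension $d$ with any modulus $2\le q\le\poly(d)$ and noise rate $a\sqrt{\ln d}$. Moreover, one-way functions exist.
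\item Suppose the problem requires size $n^{\omega(n^{2/3})}$. Then semantically secure public-key encryption exists.
\end{enumerate}
\end{theorem}

The proof uses the Gaussian only to round the examples to a grid. On a grid, the marginal can be arbitrary.

\begin{theorem}[Arbitrary Marginals]\label{thm:any}
Theorem~\ref{thm:gauss} remains true when $\gaus$ is replaced by any sequence of distributions $D_n$ on $\{-B,\dots,B\}^n$ with $B\le\poly(n)$. For such marginals it also holds for noiseless PAC learning of majorities of $\poly(n)$ halfspaces.
\end{theorem}

To our knowledge, these are the first constructions of one-way functions or public-key encryption from the worst-case hardness of learning halfspaces. The constructions are explicit, and they depend neither on the hard marginal nor on the hard labelings.

If sub-exponential LWE holds against circuits, then by \cite{DKR23} Gaussian halfspaces satisfy the hypothesis of (i) for every $c>1/4$, and that of (ii) for every $c>1/3$. Thus, for $c>1/3$,
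\[
\text{sub-exponential LWE}\ \Longrightarrow\ \text{Problem~\ref{prob:ltf} requires size } n^{\omega(n^{2/3})}\ \Longrightarrow\ \text{public-key encryption}.
\]
Any assumption that implies the near-optimal circuit lower bound therefore implies public-key encryption.

The theorems also have an algorithmic reading. A polynomial-time algorithm for learning parities with random classification noise would give learners of size $n^{O(\sqrt n)}$ for halfspaces under every marginal on the cube. So would a $\poly(n/\eps)$-time agnostic learner for halfspaces under the Gaussian alone (Corollary~\ref{cor:universal}).

If only one-way functions are wanted, a simpler argument works for uniform algorithms. It has a distribution-free version, in terms of auxiliary-input one-way functions \cite{OW93}.

\begin{theorem}[Uniform Learners]\label{thm:uniform}
Let $\eps=n^{-c}$ and $B\le n^c$. If no one-way function is secure against uniform algorithms on infinitely many input lengths, then Problems~\ref{prob:ltf} and~\ref{prob:relu} can be solved in time $n^{O(\sqrt n)}$ under $\gaus$, and under every polynomial-time samplable marginal on $\{-B,\dots,B\}^n$. If auxiliary-input one-way functions do not exist either, then one algorithm achieves this for all marginals on $\{-B,\dots,B\}^n$.
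\end{theorem}

Our converse is not an equivalence. The LWE problem in Theorem~\ref{thm:gauss} has much larger noise than the one assumed in \cite{DKR23}, and we conclude only super-polynomial hardness for it. The results also say nothing about lower bounds below $n^{O(\sqrt n)}$. We leave open whether this threshold can be lowered, and whether distribution-free hardness suffices in Theorem~\ref{thm:any}.

\subsection{Techniques}

Labels that correlate with a halfspace have correlation $\tau\ge1/\poly(n)$ with some character $e^{2\pi\ii\langle\xi,\bx\rangle}$. By the connection between refutation and learning \cite{Vad17,KL18}, it suffices to tell such labels from random ones.

Short additive relations among the examples can do this, as in the algorithms for noisy parity \cite{BKW03,Lyu05,KMV08}. Among $N=n^{O(n/k)}$ examples there are many relations $\bz_1+\dots+\bz_k=\bz_1'+\dots+\bz_k'$. On a random relation, the product of the $2k$ labels has mean at least about $\tau^{2k}$, because this mean is an average of squares. The two costs $N$ and $\tau^{-2k}$ balance at $k=\sqrt n$. An inverter for one-way functions can sample such relations, and this proves Theorem~\ref{thm:uniform}.

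For the main theorems we have only an LPN solver, which is guaranteed to work on one input distribution. We use it as follows. Take $R$ labelings of the \emph{same} examples and write them as the rows of a table. A relation among the examples becomes a set of at most $2k$ columns whose product is biased. If the labelings look random, then so do the other columns, and the table looks like an instance of sparse LPN. But a relation can be planted without noticeably changing the law of the examples, so the same table also looks uniformly random. An LPN solver cannot treat it both ways. Replacing a random matrix by a pseudorandom one is familiar from the hardness of LWE with short secrets \cite{GKPV10,Mic18,GVV22}. There the pseudorandom matrix can be sampled. Starting from worst-case hardness raises three difficulties.

\emph{The marginal is arbitrary.} A relation obtained by conditioning on a sum may be easy to notice. We first split the tuples with a given sum into cells on which the free coordinates are well spread. This is the density-restoring partition of \cite{GPW17}, and it preserves the average-of-squares structure.

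\emph{Hard labelings cannot be evaluated.} In a hybrid argument over the rows, the reduction must label fresh examples according to all the earlier rows. We therefore construct the rows one at a time. Worst-case hardness supplies a labeling that fools the current hybrid. The regularity lemma of \cite{TTV09} replaces it by an efficient labeling that keeps its correlation with a character. Applying regularity $R$ times would normally make the circuit size exponential in $R$. Here each new row queries the earlier rows only at the point being labeled, so the sizes add.

\emph{Each hybrid depends on the later rows.} Their entries in the planted columns are visible to the solver, and they have not been chosen yet. We symmetrize the solver so that it depends on those entries only through one integer between $0$ and $R$. Each row can then be chosen to work for all values of that integer.

The result is hardness of LPN with a $2k$-sparse secret and bias about $\tau^{2k}$. Alekhnovich's encryption scheme \cite{Ale03} multiplies $O(k)$ such noise bits. Balancing $k^2$ against $n/k$ gives the exponent $2/3$.

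\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation}
Let $[N]=\{1,\dots,N\}$ and $\X=\{-B,\dots,B\}^n$, where $n\ge2$ and $B\ge1$. Let $\clip(u)$ be the point of $[-1,1]$ nearest to $u$. A \emph{sign} is a $\{\pm1\}$-valued random variable. For a distribution $D$ on $\X$, write $\langle f,g\rangle_D=\E_{\bx\sim D}[f(\bx)g(\bx)]$. For $g:\X\to[-1,1]$, let $D_g$ be the law of $(\bx,y)$, where $\bx\sim D$ and $y$ is a sign of mean $g(\bx)$. In particular, $D_0$ has uniformly random labels.

Circuits may use fair coins, and their size counts inputs and coins. They read real numbers to polynomially many bits. Powers of two may have negative exponents. A \emph{$T$-distinguisher} for a testing problem is a circuit of size at most $T$ whose acceptance probability under the alternative exceeds that under the null by at least $1/T$.

\paragraph{Noisy Linear Equations}
In each of the next three problems, a secret is drawn once and the samples are independent given the secret. Under the null hypothesis, the samples are uniform.

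\begin{definition}[LPN and LWE]
A sample is $(\bu,\langle\bu,\bs\rangle+z)\in\Z_q^d\times\Z_q$, where $\bu$ and the secret $\bs$ are uniform. In LPN with noise rate $\eta$, we have $q=2$ and $\pr[z=1]=\eta$. In LWE with noise rate $\alpha$, the noise $z\in\Z$ has probability proportional to $\exp(-\pi z^2/(\alpha q)^2)$. The problem is \emph{hard} if, for every constant $C$ and all large $d$, it has no $d^C$-distinguisher.
\end{definition}

\begin{definition}[Sparse LPN]
In $\slpn(K,N,\beta)$, the secret $\bs$ is uniform in $[N]^K$. A sample is $(\ba,b)$, where $\ba\in\{\pm1\}^{[K]\times[N]}$ is uniform and $b=\nu\prod_{j=1}^K a_{j,s_j}$. Here $\nu$ is an independent sign of mean $\beta$.
\end{definition}

\paragraph{Refutation}
Our reduction goes through the following testing problem.

\begin{definition}[Bias and Refuters]
Fix a distribution $D$ on $\X$. A function $g:\X\to[-1,1]$ is \emph{$\tau$-biased} if $|\E_{\bx\sim D}[g(\bx)e^{2\pi\ii\langle\xi,\bx\rangle}]|\ge\tau$ for some $\xi\in\R^n$. A \emph{$\tau$-refuter} for $D$ is a circuit that reads i.i.d.\ labeled examples, accepts $D_0$ with probability at most $1/3$, and accepts $D_g$ with probability at least $2/3$ for every $\tau$-biased $g$.
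\end{definition}

The next proposition combines known ideas \cite{KK09,Fel10,KL18}. It is proved in Appendix~\ref{app:learn}.

\begin{proposition}[Refuters Give Learners]\label{prop:learn}
There is a universal constant $C$ such that the following holds for all $\eps\in(0,1)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose $D$ has a $\tau$-refuter of size $S$, where $\tau\le\eps/(Cn\log(nB))$. Then Problems~\ref{prob:ltf} and~\ref{prob:relu} under $D$ have learners of size $\poly(S,n,\log B,1/\eps)$. If the labels are the majority of an odd number $p$ of halfspaces, the first learner has error at most $p\eps$. The learners are uniform algorithms that use the refuter as a black box.
\item Both problems under $\gaus$ reduce to the same problems with error $\eps/2$ under a rounded Gaussian on $\X$, with $B=\poly(n/\eps)$.
\end{enumerate}
\end{proposition}

\section{Worst-Case Refutation Reduces to Sparse LPN}\label{sec:main}

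This section proves our main technical result.

\begin{theorem}[Worst-Case to Average-Case Reduction]\label{thm:main}
Let $D$ be any distribution on $\X$, let $\tau\in(0,1)$, let $1\le k\le n$, and put $K=2k$. Let $\beta$ and $N$ be powers of two with
\begin{equation}\label{eq:params}
\beta\le\frac{(\tau/2)^{2k}}{8},\qquad N\ge\frac{144\,K\,(2kB+1)^{n/k}}{\tau\beta^2}.
\end{equation}
If $\slpn(K,N,\beta)$ has a $T$-distinguisher, then $D$ has a $\tau$-refuter of size $(TN)^{O(1)}$. The constant in the exponent is universal.
\end{theorem}

Throughout the section we fix these parameters and set
\[
\eta=\beta/6,\qquad L=4(2kB+1)^{n/k}/\tau .
\]
Then $N\ge KL/\eta^2$. Each of $n$, $B$, $2^K$, $1/\tau$ and $1/\eta$ is at most $N$.

\subsection{Short Relations That Can Be Planted}

A random tuple $(\bz_1,\dots,\bz_\ell)\in\X^\ell$ is \emph{spread} if, for every $J\subseteq[\ell]$ and all $(\bv_j)_{j\in J}$,
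\[
\pr[\bz_j=\bv_j\text{ for all }j\in J]\le L^{|J|}\prod_{j\in J}D(\bv_j).
\]

\begin{lemma}\label{lem:relations}
There is a distribution $\rho$ on tuples $(\bz_1,\dots,\bz_\ell)$ of random length $\ell\in\{2,\dots,K\}$ with two properties. Conditioned on its length, the tuple is spread. For every $(\tau/2)$-biased $g$,
\[
\E_\rho\Big[\prod_{j=1}^\ell g(\bz_j)\Big]\ge2\beta .
\]
\end{lemma}

\begin{proof}
Let $\mu=D^k$, and consider only tuples in its support. For each possible value of $\bz_1+\dots+\bz_k$, let $U$ be the set of tuples with that sum, and repeat the following step while $\mu(U)>L^{-k}$. Choose an inclusion-maximal $J\subseteq[k]$ for which some $(\bv_j)_{j\in J}$ in the support satisfies
\begin{equation}\label{eq:heavy}
\mu(\bz_j=\bv_j\text{ for all }j\in J\mid U)\ge L^{|J|}\prod_{j\in J}D(\bv_j).
\end{equation}
Remove from $U$ the tuples that agree with $\bv$ on $J$. They form a \emph{cell}, whose \emph{free} coordinates are those outside $J$.

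The empty set satisfies \eqref{eq:heavy}. The set $[k]$ does not, because $\mu(U)>L^{-k}$. So the step is well defined, and every cell has a free coordinate. Under $\mu$ conditioned on a cell, the free coordinates are spread. Indeed, a violation on a set $J'$, multiplied by \eqref{eq:heavy}, would show that $J\cup J'$ satisfies \eqref{eq:heavy}. There are at most $(2kB+1)^n$ sums, so the tuples in no cell have total mass at most
\[
(2kB+1)^nL^{-k}=(\tau/4)^k\le(\tau/2)^k/2 .
\]

To sample from $\rho$, pick a cell $C$ with probability proportional to $\mu(C)$. Draw two independent tuples from $\mu(\cdot\mid C)$ and concatenate their free coordinates. Independent concatenations and mixtures of spread tuples are spread, which gives the first property.

Now let $\xi$ witness that $g$ is $(\tau/2)$-biased. Let $m_C$ be the mean, under $\mu(\cdot\mid C)$, of the product of $g$ over the free coordinates. The sum of the tuple and its other coordinates are constant on $C$. Hence
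\[
(\tau/2)^k\le\Big|\E_\mu\Big[e^{2\pi\ii\langle\xi,\bz_1+\dots+\bz_k\rangle}\prod_{j=1}^kg(\bz_j)\Big]\Big|\le\sum_C\mu(C)|m_C|+\frac{(\tau/2)^k}{2}.
\]
It follows that $\E_\rho[\prod_jg(\bz_j)]=\E_C[m_C^2]\ge(\E_C|m_C|)^2\ge(\tau/2)^{2k}/4\ge2\beta$.
\end{proof}

An \emph{array} is a family $X=(\bx_{j,i})$ of points indexed by $[\ell]\times[N]$. A \emph{plain} array has i.i.d.\ entries from $D$. To get a \emph{planted} array, draw a plain one, a tuple $(\bz_j)$ from $\rho$ conditioned on length $\ell$, and a uniform $\bs\in[N]^\ell$. Then overwrite $\bx_{j,s_j}$ by $\bz_j$ for every $j$.

\begin{lemma}\label{lem:plant}
For every length $\ell$ that $\rho$ can produce, the plain and planted arrays are within total variation distance $\eta$.
\end{lemma}

\begin{proof}
Let $F$ be the density of the tuple with respect to $D^\ell$, and let $F_J$ be the density of its coordinates in $J$. Write $X_\bs=(\bx_{j,s_j})_j$. The likelihood ratio of the planted array is $\E_\bs[F(X_\bs)]$. If $\bs$ and $\bs'$ agree exactly on $J$, then for a plain array
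\[
\E[F(X_\bs)F(X_{\b s'})]=\E[F_J^2]\le L^{|J|}.
\]
So the likelihood ratio has second moment at most $(1+L/N)^\ell\le1+2KL/N\le1+2\eta^2$. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{A Symmetric Test from an LPN Distinguisher}

A \emph{table} is a $\{\pm1\}$-valued matrix with $R$ rows whose columns are indexed by $[\ell]\times[N]$. The columns $\{j\}\times[N]$ form \emph{block} $j$. Given $\bs\in[N]^\ell$, the columns $(j,s_j)$ are \emph{special} and the others are \emph{ordinary}. The \emph{parity} of a row is the product of its special entries.

\begin{lemma}\label{lem:test}
Suppose $\slpn(K,N,\beta)$ has a $T$-distinguisher. Then for some $R=\poly(T/\eta)$ and every $\ell\le K$, there is a circuit $\Tst_\ell$ of size $\poly(T,N)$ with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item It accepts a uniform table with probability at most $\eta$.
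\item Fix any $\bs$ and any special entries for which the average parity of the rows is at least $\beta$. If the ordinary entries are uniform, it accepts with probability at least $1-\eta$.
\item Its acceptance probability is unchanged by permuting the rows, and by negating an even number of blocks within a row.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_0$ be the acceptance probability of the distinguisher under the null. We may assume that it reads $T$ samples. The circuit $\Tst_\ell$ forms $Q$ batches of $T$ samples. For each batch it picks a uniform cyclic shift of each of the $\ell$ blocks, and uniform indices $s_{\ell+1},\dots,s_K\in[N]$. It forms each sample $(\ba,b)$ of the batch as follows.
\begin{enumerate}
\item Pick a uniform row of the table and fresh uniform signs $\sigma_1,\dots,\sigma_\ell$.
\item For $j\le\ell$, let block $j$ of $\ba$ be $\sigma_j$ times the shifted block $j$ of that row. Let the other $K-\ell$ blocks be uniform.
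\item Set $b=\prod_{j\le\ell}\sigma_j\prod_{j>\ell}a_{j,s_j}$.
\end{enumerate}
For each integer $t$ with $\beta R\le t\le R$, it takes a copy of the batches, multiplies the labels by independent signs of mean $\beta R/t$, and runs the distinguisher on every batch. It accepts if, for some $t$, the fraction of accepted batches is at least $p_0+1/(2T)$.

Property (c) is immediate from steps 1--3. For (a) and (b), imagine that the uniform entries of a row are redrawn whenever the row is picked. This changes the outcome only if some row is picked twice, which has probability at most $(QT)^2/R$.

In case (a), all samples are now independent and uniform. By Hoeffding's inequality and a union bound over $t$, the circuit accepts with probability at most $Re^{-Q/(2T^2)}$.

In case (b), the signs $\sigma_j$ make $\ba$ uniform and independent of the row that was picked. Consider the secret formed by the shifted special positions and $s_{\ell+1},\dots,s_K$. The product of $b$ with the entries of $\ba$ in these positions is the parity of that row. Let $t$ be the sum of the parities of all rows. For this $t$, the batches are independent instances of $\slpn(K,N,\beta)$ with uniform secrets. So the circuit rejects with probability at most $e^{-Q/(2T^2)}$.

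Take $Q=\lceil CT^2\log(T/\eta)\rceil$ for a large constant $C$, and let $R$ be the least power of two that is at least $3(QT)^2/\eta$. Each error term above is then at most $\eta/3$. The biased signs can be generated from fair coins with total error $\eta/3$, and this does not affect (c).
\end{proof}

\subsection{Efficient Labelings That Look Random}

The next lemma constructs one row of the table. Let $G$ be a deterministic circuit on $\X$; it will compute the means of the earlier rows. A \emph{probe} is a circuit $\pi$ that reads the pairs $(G(\bx_i),y_i)$ for i.i.d.\ labeled examples $(\bx_i,y_i)$ and outputs a bit. The size of a probe does not include the size of $G$. Put
\[
\Delta_\pi(g)=\pr_{D_g}[\pi=1]-\pr_{D_0}[\pi=1].
\]

\begin{lemma}\label{lem:row}
Let $\zeta\in(0,1)$. Let $\Pi$ be any distribution over probes of size at most $P$ that read at most $m\le P$ examples. There is $P'=\poly(P,N,1/\zeta)$, independent of the size $|G|$ of $G$, such that one of the following holds.
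\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $D$ has a $\tau$-refuter of size $(|G|+1)\poly(P')$.
\item There is a $(\tau/2)$-biased $g$ with $\E_{\pi\sim\Pi}|\Delta_\pi(g)|\le\zeta$. Its values are dyadic numbers with $O(\log(mN/\zeta))$ bits, and a circuit of size $P'$ computes $g(\bx)$ from $(\bx,G(\bx))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the set of functions $\X\to[-1,1]$ that meet the precision and size bounds in (ii).

\emph{Step 1: for every $\tau$-biased $g^*$, there is a $(\tau/2)$-biased $g\in\mathcal G$ such that $|\Delta_\pi(g)-\Delta_\pi(g^*)|\le\zeta/4$ for all $\pi$ in the support of $\Pi$.}
This is the argument of \cite{TTV09}. For some $\xi$ and $\theta$, the function $\cos(2\pi\langle\xi,\bx\rangle+\theta)$ has inner product at least $\tau$ with $g^*$. Approximate this cosine pointwise within $\tau/8$ by a function $f:\X\to[-1,1]$ with $O(\log N)$-bit values and circuit size $\poly(N)$.

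Let $\mathcal F$ consist of $f$ and the functions $\pm(\phi_{1}-\phi_{-1})$ obtained as follows. Take a probe, and fix its coins and all but one of its input pairs to constants. Then $\phi_y(\bx)$ is its output when the remaining pair is $(G(\bx),y)$. Every member of $\mathcal F$ can be computed from $(\bx,G(\bx))$ in size $\poly(P,N)$.

Let $\kappa$ be the largest power of two that is at most $\min\{\tau/4,\zeta/(4m)\}$. Start from $g=0$. While some $\phi\in\mathcal F$ has $\langle g^*-g,\phi\rangle_D>\kappa$, replace $g$ by $\clip(g+\kappa\phi)$. Each step lowers $\E_D[(g^*-g)^2]$ by at least $2\kappa^2-\kappa^2$, so there are at most $1/\kappa^2$ steps. Hence $g\in\mathcal G$ for a suitable $P'$.

The inner product of $g$ with the cosine is at least $\tau-\kappa-2(\tau/8)\ge\tau/2$. Changing one example of a probe from $D_{g^*}$ to $D_g$ changes its acceptance probability by an average of terms $\frac12\langle g^*-g,\phi_1-\phi_{-1}\rangle_D$. Changing all of them therefore costs at most $m\kappa/2\le\zeta/4$.

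\emph{Step 2: a few probes suffice.}
We have $\log|\mathcal G|=O(P'\log P')$. By Hoeffding's inequality and a union bound, there are probes $\pi_1,\dots,\pi_V$ in the support of $\Pi$, with $V=O(\zeta^{-2}P'\log P')$, such that
\begin{equation}\label{eq:sample}
\E_{\pi\sim\Pi}|\Delta_\pi(g)|\le\frac1V\sum_{v=1}^V|\Delta_{\pi_v}(g)|+\frac\zeta4\qquad\text{for all }g\in\mathcal G .
\end{equation}

\emph{Step 3: the dichotomy.}
Suppose every $\tau$-biased $g^*$ has $\max_v|\Delta_{\pi_v}(g^*)|>\zeta/2$. Consider the circuit that estimates the acceptance probabilities of all the $\pi_v$ within $\zeta/8$, and accepts if one estimate is more than $\zeta/4$ away from the hardwired value under $D_0$. It is a $\tau$-refuter, so (i) holds.

Otherwise some $\tau$-biased $g^*$ has $|\Delta_{\pi_v}(g^*)|\le\zeta/2$ for all $v$. Apply Step 1 to it. By \eqref{eq:sample}, the resulting $g$ has $\E_\Pi|\Delta_\pi(g)|\le\zeta/2+\zeta/4+\zeta/4$, so (ii) holds.
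\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $R$ and the tests $\Tst_\ell$ from Lemma~\ref{lem:test}. We apply Lemma~\ref{lem:row} up to $R$ times. If it never gives a refuter, we obtain $(\tau/2)$-biased functions $g_1,\dots,g_R$, and we show that their existence is contradictory.

\paragraph{Four experiments.}
Given an array $X$, call the entry of a table in row $r$ and column $(j,i)$ \emph{real} if it is drawn as an independent sign of mean $g_r(\bx_{j,i})$. Draw $\ell$ as the length of a sample from $\rho$. Let $q_0,\dots,q_3$ be the probabilities that $\Tst_\ell$ accepts the following tables.
\begin{enumerate}[start=0,label=$q_{\arabic*}$:]
\item All entries are uniform.
\item The array is plain, and all entries are real.
\item The array is planted at $\bs$, and all entries are real.
\item The array is planted at $\bs$, the special entries are real, and the ordinary entries are uniform.
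\end{enumerate}
Lemma~\ref{lem:test}(a) gives $q_0\le\eta$, and Lemma~\ref{lem:plant} gives $|q_1-q_2|\le\eta$. In the last experiment, Lemma~\ref{lem:relations} shows that the parity of every row has mean at least $2\beta$. The average parity is at most $1$, so it is at least $\beta$ with probability at least $\beta$. By Lemma~\ref{lem:test}(b),
\[
q_3\ge\beta(1-\eta)\ge5\eta .
\]
We will choose the functions so that
\begin{equation}\label{eq:goal}
|q_0-q_1|\le\eta\qquad\text{and}\qquad|q_2-q_3|\le\eta .
\end{equation}
This gives $q_3\le4\eta$, which is the desired contradiction.

\paragraph{The hybrids.}
Let $A_r$ be the acceptance probability when the array is plain, rows $1,\dots,r$ are real, and the other rows are uniform. Let $A'_r$ be the acceptance probability when the array is planted, all special entries are real, and the ordinary entries are real in rows $1,\dots,r$ and uniform in the other rows. Thus $(A_0,A_R,A'_R,A'_0)=(q_0,q_1,q_2,q_3)$.

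Suppose $g_1,\dots,g_{r-1}$ have been chosen, and let $G$ compute all of them. We define two kinds of probes.

The probe $\pi_\ell$ reads $\ell N$ examples, one for each column. It fills the rows before $r$ using the values $G(\bx_{j,i})$, fills row $r$ with the labels, and fills the later rows uniformly. Then it runs $\Tst_\ell$. By construction,
\begin{equation}\label{eq:hyb1}
|A_r-A_{r-1}|\le\E_\ell|\Delta_{\pi_\ell}(g_r)| .
\end{equation}

In the planted experiments, let $\omega$ consist of $\ell$, $\bs$, and the special entries of the rows before $r$. The law of $\omega$ is determined by $\rho$ and $g_1,\dots,g_{r-1}$. For $\mathbf c\in\{\pm1\}^\ell$ and $0\le t\le R-r$, the probe $\pi_{\omega,\mathbf c,t}$ reads one example for each ordinary column, and fills those columns as $\pi_\ell$ does. Its special entries are hardwired. They are given by $\omega$ before row $r$ and by $\mathbf c$ in row $r$. After row $r$ they are fixed in any way such that exactly $t$ of those rows have parity $1$. The probe then runs $\Tst_\ell$.

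Condition the experiments that define $A'_r$ and $A'_{r-1}$ on $\ell$, $\bs$ and all the special entries. The points in the ordinary columns remain i.i.d.\ from $D$. After row $r$, the ordinary entries are uniform in both experiments. By Lemma~\ref{lem:test}(c), the special entries of those rows therefore matter only through the number $t$ of them that have parity $1$. So the conditional difference between the two experiments is $\Delta_{\pi_{\omega,\mathbf c,t}}(g_r)$, for the values of $\omega$, $\mathbf c$ and $t$ that occur. Hence, \emph{however $g_{r+1},\dots,g_R$ are chosen},
\begin{equation}\label{eq:hyb2}
|A'_r-A'_{r-1}|\le\E_\omega\sum_{\mathbf c,t}|\Delta_{\pi_{\omega,\mathbf c,t}}(g_r)| .
\end{equation}

\paragraph{Choosing the rows.}
Let $\Pi$ be the equal mixture of $\pi_\ell$ and $\pi_{\omega,\mathbf c,t}$, where $\ell$ and $\omega$ have the laws above and $(\mathbf c,t)$ is uniform. Obtain $g_r$ from Lemma~\ref{lem:row}, with $m=KN$ and $\zeta=\eta/(2^{K+1}R^2)$. There are at most $2^KR$ pairs $(\mathbf c,t)$, so the right-hand sides of \eqref{eq:hyb1} and \eqref{eq:hyb2} are at most $\eta/R$. Summing over $r$ proves \eqref{eq:goal}.

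Some application of Lemma~\ref{lem:row} must therefore give a refuter, and it remains to bound its size. The number of bits in a value of $g_r$ depends only on $m$, $N$ and $\zeta$. So a single bound $P=\poly(T,N)$ holds for the probes in all rounds, and hence so does a single bound $P'=\poly(T,N)$. Each round adds at most $P'$ gates to $G$, so $|G|\le RP'$ throughout. The refuter has size $(RP'+1)\poly(P')=(TN)^{O(1)}$. \qed

\section{Cryptographic Consequences}\label{sec:crypto}

We now prove Theorems~\ref{thm:gauss} and~\ref{thm:any}. By Proposition~\ref{prop:learn}(ii), we may assume that the marginal is supported on $\X$, where $B$ is a fixed power of $n$. Choose $\tau=n^{-O(1)}$ small enough for Proposition~\ref{prop:learn}(i); for majorities of $p$ halfspaces, apply it with $\eps/p$. For a given $k$, take the largest $\beta$ and then the smallest $N$ allowed by \eqref{eq:params}.

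We use $k=\lceil n^{1/2}\rceil$ for part (i) and $k=\lceil n^{1/3}\rceil$ for part (ii). In both cases
\[
N=n^{\Theta(n/k)},\qquad\beta=n^{-\Theta(k)},\qquad N\beta^2\ge N^{\Omega(1)} .
\]
The hypothesis says that learning requires size $N^{\omega(1)}$. Theorem~\ref{thm:main} and Proposition~\ref{prop:learn}(i) then give:
\begin{equation}\label{eq:hard}
\text{for every constant $C$ and all large $n$, $\slpn(K,N,\beta)$ has no $N^C$-distinguisher.}
\end{equation}
The values of $N$ for consecutive $n$ are polynomially related, so $N$ can serve as the security parameter.

\subsection{LPN, LWE and One-Way Functions}

We first pass from sparse LPN to an arbitrary modulus.

\begin{lemma}\label{lem:lwe}
Let $q\ge2$ and $\alpha\ge1$, and suppose $3e^{-\pi\alpha^2}\le\beta2^{-K}$. Then $\slpn(K,N,\beta)$ reduces, sample by sample, to LWE in dimension $KN$ with modulus $q$ and noise rate $\alpha$.
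\end{lemma}

\begin{proof}
Let $z$ be the LWE noise, and put $\lambda_t=\E[e^{2\pi\ii tz/q}]$. By Poisson summation, $0\le\lambda_t\le\sum_{l\equiv t\ (\mathrm{mod}\ q)}e^{-\pi\alpha^2l^2}$. Hence $\sum_{t=1}^{q-1}\lambda_t\le3e^{-\pi\alpha^2}\le\beta2^{-K}$.

Given a sample $(\ba,b)$, choose $t\in\{1,\dots,q-1\}$ with probability $2^K\lambda_t/\beta$. With the remaining probability, output a uniform sample. If $t$ was chosen, draw $\theta$ uniformly from $[0,2\pi)$. Then draw $u_p\in\Z_q$ for each coordinate $p$, and $v\in\Z_q$, independently with probabilities
\[
\frac{1+a_p\cos(2\pi tu_p/q-\theta)}{q}\qquad\text{and}\qquad\frac{1+b\cos(2\pi tv/q-K\theta)}{q}.
\]
Output $(\bu,v)$. Uniform samples are mapped to uniform samples.

Under the alternative, let $S$ be the set of the $K$ secret coordinates. Given $t$ and $\theta$, the density of $(\bu,v)$ with respect to the uniform distribution is
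\[
1+\beta\cos(2\pi tv/q-K\theta)\prod_{p\in S}\cos(2\pi tu_p/q-\theta).
\]
Expand the cosines into exponentials. Exactly two terms do not depend on $\theta$, so the average over $\theta$ is $1+\beta2^{-K}\cos(2\pi tw/q)$, where $w=v-\sum_{p\in S}u_p$. The overall density is therefore
\[
1+\sum_{t=1}^{q-1}\lambda_t\cos(2\pi tw/q)=q\,\pr[z\equiv w\ (\mathrm{mod}\ q)].
\]
This is an LWE sample whose secret is the indicator vector of $S$. Adding $\langle\bu,\bs'\rangle$ to every label, for a single uniform $\bs'\in\Z_q^{KN}$, makes the secret uniform. All sampling steps take time $\poly(N,q)$, up to exponentially small error.
\end{proof}

\begin{proof}[Proof of part (i) of Theorems~\ref{thm:gauss} and~\ref{thm:any}]
Given $d$, let $n$ be the largest integer for which $N\le d^{\gamma}$, where $\gamma>0$ is a small constant depending on $a$. Then $N\ge d^{\Omega(1)}$, and for large $d$,
\[
KN\le d,\qquad\beta\ge N^{-1/2}\ge2d^{-a},\qquad\beta2^{-K}\ge\beta^2\ge1/N\ge3d^{-\pi a^2}.
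\]
Written over $\Z_2$, sparse LPN is LPN with noise rate $(1-\beta)/2$ and a non-uniform secret. Pad the samples to dimension $d$ with uniform coordinates, make the secret uniform as above, and add noise to reach rate $1/2-d^{-a}$. By \eqref{eq:hard}, LPN is hard. Lemma~\ref{lem:lwe}, with the same padding, shows that LWE is hard.

Finally, $N^2$ samples of $\slpn(K,N,\beta)$ are statistically far from uniform, by Hoeffding's inequality and a union bound over the $N^K$ secrets. Both distributions can be sampled efficiently, and by \eqref{eq:hard} they are computationally indistinguishable. The existence of such a pair of distributions implies one-way functions \cite{Gol90}.
\end{proof}

\subsection{Public-Key Encryption}

\begin{proof}[Proof of part (ii) of Theorems~\ref{thm:gauss} and~\ref{thm:any}]
We use a sparse version of Alekhnovich's scheme \cite{Ale03}; for related schemes, see \cite{ABW10,YZ16,ASSVV23}. Let $I=[K]\times[N]$, and identify $\bs\in[N]^K$ with the set $\{(j,s_j):j\in[K]\}\subseteq I$. Below, all $\nu$ and $\nu'$ are independent signs of mean $\beta$.

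\emph{Key generation.} Draw $\mathbf A\in\{\pm1\}^{I\times I}$ and $\bs\in[N]^K$ uniformly. For $p\in I$, set $b_p=\nu_p\prod_{p'\in\bs}A_{p,p'}$. The public key is $(\mathbf A,\mathbf b)$, and the secret key is $\bs$.

\emph{Encryption of $\mu\in\{\pm1\}$.} Repeat the following $M=N(2/\beta)^{4K+2}$ times, independently. Draw $\br\in[N]^K$ uniformly, and output
\[
c_{p'}=\nu'_{p'}\prod_{p\in\br}A_{p,p'}\quad(p'\in I),\qquad c_0=\mu\,\nu'_0\prod_{p\in\br}b_p .
\]

\emph{Decryption.} Output the majority of the $M$ values $c_0\prod_{p'\in\bs}c_{p'}$.

Since $k=\lceil n^{1/3}\rceil$, we have $(2/\beta)^K=n^{O(k^2)}=N^{O(1)}$. So the scheme runs in time $\poly(N)$.

For correctness, observe that the entries of $\mathbf A$ cancel:
\[
c_0\prod_{p'\in\bs}c_{p'}=\mu\,\nu'_0\prod_{p\in\br}\nu_p\prod_{p'\in\bs}\nu'_{p'} .
\]
Given the keys, this has mean $\mu\beta^{K+1}\prod_j\bar\nu_j$, where $\bar\nu_j$ is the average of $\nu_p$ over block $j$. All the $\bar\nu_j$ are at least $\beta/2$, except with the negligible probability $Ke^{-N\beta^2/8}$. In that case the majority is wrong with probability at most $e^{-N/2}$.

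For security, the public key consists of $|I|$ samples of $\slpn(K,N,\beta)$. By \eqref{eq:hard}, we may replace it by a uniform string. Each repetition in the ciphertext, together with the public key, then consists of $|I|+1$ samples of $\slpn(K,N,\beta)$ with secret $\br$. Their examples are the columns of $\mathbf A$ and the vector $\mathbf b$, and the last label is multiplied by $\mu$. The other repetitions can be generated from the public key. So \eqref{eq:hard} lets us replace the $M$ repetitions by uniform strings, one at a time. The result does not depend on $\mu$.
\end{proof}

\subsection{From the Gaussian to Every Marginal}

Sparse parity reduces back to Gaussian halfspaces \cite{KK14}. This gives a reduction between learning problems, which we prove in full.

\begin{corollary}\label{cor:universal}
If Problem~\ref{prob:ltf} under $\gaus$ can be solved in time $\poly(n/\eps)$, then all the problems in Theorem~\ref{thm:any} have learners of size $n^{O(\sqrt n)}$, under every marginal.
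\end{corollary}

\begin{proof}
Take $k=\lceil\sqrt n\rceil$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:learn}, it suffices to give an $N^{O(1)}$-distinguisher for $\slpn(K,N,\beta)$. Replace each $a_p$ by $x_p=a_p|\gamma_p|$, where the $\gamma_p$ are independent standard Gaussians. Then $\bx$ is a standard Gaussian in dimension $KN$. Under the null, every hypothesis has error $1/2$.

Under the alternative, put $t=\sum_{p\in\bs}x_p$ and $\Gamma(u)=\E[b\,\mathbf 1\{t\ge u\}]$. For a standard Gaussian $\gamma$, we have $\E\sin|\gamma|\ge\E[|\gamma|-|\gamma|^3/6]>1/2$. Since $\E[b]=0$,
\[
\int_\R|\Gamma(u)|\,du\ge|\E[be^{\ii t}]|=\beta(\E\sin|\gamma|)^K\ge\beta2^{-K},\qquad|\Gamma(u)|\le\beta e^{-u^2/(2K)} .
\]
The range $|u|>3K$ contributes at most $\beta2^{-K-1}$ to the integral. So $|\Gamma(u)|\ge\delta:=\beta2^{-K}/(12K)$ for some $u$, and some halfspace has error at most $1/2-\delta$. Run the learner with $\eps=\delta/2$, and test its hypothesis on fresh samples.
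\end{proof}

\section{Uniform and Distribution-Free Learners}\label{sec:uniform}

We use the following standard consequence of the absence of one-way functions.

\begin{fact}[\cite{IL89,OW93}]\label{fact:invert}
Suppose that no one-way function is secure against uniform algorithms on infinitely many input lengths. Then for every polynomial-time function $F$ and polynomial $p$, there is a polynomial-time randomized algorithm $\mathcal I$ with the following property. For uniform $\omega\in\{0,1\}^m$, the pairs $(\omega,F(\omega))$ and $(\mathcal I(F(\omega)),F(\omega))$ are within total variation distance $1/p(m)$. If auxiliary-input one-way functions do not exist, the same holds for every value of an auxiliary input given to both $F$ and $\mathcal I$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
By Proposition~\ref{prop:learn}, it suffices to give a uniform $\tau$-refuter for $\tau=n^{-O(1)}$. Let $k=\lceil\sqrt n\rceil$, and let $N$ be the least power of two that is at least $4(2kB+1)^{n/k}/\tau^2$. Draw labeled examples $(\bx_{j,i},y_{j,i})$ indexed by $[k]\times[N]$, and let $X$ be the array of points. For $\bs\in[N]^k$, write
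\[
F_X(\bs)=\sum_j\bx_{j,s_j},\qquad y_\bs=\prod_jy_{j,s_j}.
\]
Draw $\bs$ uniformly, and then draw $\br$ uniformly from $F_X^{-1}(F_X(\bs))$.

Under $D_0$, we have $\E[y_\bs y_\br]=\pr[\bs=\br]\le(2kB+1)^n/N^k\le\tau^{2k}/4$. Now let $g$ be $\tau$-biased, with witness $\xi$. Given the labeled examples and $F_X(\bs)$, the tuples $\bs$ and $\br$ are i.i.d. Hence, under $D_g$,
\[
\E[y_\bs y_\br]=\E\big[\E[y_\bs\mid X,y,F_X(\bs)]^2\big]\ge\big|\E[y_\bs e^{2\pi\ii\langle\xi,F_X(\bs)\rangle}]\big|^2\ge\tau^{2k}.
\]
So averaging $O(\tau^{-4k})$ independent trials gives a refuter, provided that we can sample $\br$ to within total variation distance $\tau^{2k}/16$.

If $D$ is samplable, apply Fact~\ref{fact:invert} to the map from $\bs$ and the coins of the sampler to $(X,F_X(\bs))$. A rounded Gaussian is samplable up to exponentially small error, which suffices. For arbitrary $D$, apply the fact to $F_X$ with auxiliary input $X$, padding $\bs$ to the length of $X$. In both cases the running time is $\poly(N)=n^{O(\sqrt n)}$.
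\end{proof}

\appendix
\section*{APPENDIX}

\section{From Refuters to Learners}\label{app:learn}

Here we prove Proposition~\ref{prop:learn}. The first lemma passes from halfspaces to characters. It needs no margin and no bound on the weights. The constants $\pm1$ count as halfspaces.

\begin{lemma}\label{lem:fourier}
Let $f$ be a halfspace and $g:\X\to[-1,1]$. If $|\langle g,f\rangle_D|\ge\delta$, then $g$ is $\Omega(\delta/(n\log(nB)))$-biased.
\end{lemma}

\begin{proof}
Consider the inequalities $\langle\bw,\bx\rangle-\theta\ge0$ for the $\bx\in\X$ with $f(\bx)=1$, and $\langle\bw,\bx\rangle-\theta\le-1$ for the other $\bx\in\X$. This system is feasible. By Cramer's rule, after clearing denominators, it has an integer solution with entries of magnitude $(nB)^{O(n)}$.

Choose an odd $M=(nB)^{O(n)}$ with $|\langle\bw,\bx\rangle-\theta|<M/2$ on $\X$. Represent $\Z_M$ by the integers of magnitude less than $M/2$. Summing a geometric series shows that the $j$th Fourier coefficient of $\sign$ on $\Z_M$ is $O(1/(1+|j|))$. So on $\X$, the halfspace $f$ is a combination of the characters $e^{2\pi\ii j\langle\bw,\bx\rangle/M}$ with coefficients of total magnitude $O(\log M)$. One of these characters has correlation $\Omega(\delta/\log M)$ with $g$.
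\end{proof}

The second lemma is the hybrid argument of \cite{Vad17,KL18}.

\begin{lemma}\label{lem:weak}
Given a $\tau$-refuter of size $S$ and at most $S$ examples from $D_g$, we can efficiently output a circuit $\phi:\X\to\{-1,0,1\}$ of size $O(S)$ with the following property. If $g$ is $\tau$-biased, then $\langle g,\phi\rangle_D\ge1/(3S)$ with probability at least $1/(3S)$.
\end{lemma}

\begin{proof}
Suppose the refuter reads $m\le S$ examples. Pick $i\in[m]$ uniformly. Fix its coins at random, fix the examples before position $i$ to samples from $D_g$, and fix those after position $i$ to samples from $D_0$. The latter are obtained by replacing labels with random signs. Let $\phi_y(\bx)$ be its output with $(\bx,y)$ in position $i$, and put $\phi=\phi_1-\phi_{-1}$.

For each $i$, the expectation of $\frac12\langle g,\phi\rangle_D$ is the difference between two consecutive hybrids. These differences sum to at least $1/3$, so $\E\langle g,\phi\rangle_D\ge2/(3S)$. The claim follows because $\langle g,\phi\rangle_D\le1$.
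\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:learn}]
\emph{Part (i).} We boost by relabeling, as in \cite{KK09,Fel10}, so the marginal never changes. The learner maintains a function $H:\X\to\R$, initially $0$. Put $W(t)=\min\{1,\max\{0,1-t\}\}$. For classification, define
\[
h=\sign(H),\qquad v(u,y)=yW(yu),\qquad\psi(u,y)=\int_{yu}^\infty W(t)\,dt .
\]
For regression, define
\[
h=\clip(H),\qquad v(u,y)=\frac{y-\clip(u)}2,\qquad\psi(u,y)=\frac12\int_y^u(\clip(t)-y)\,dt .
\]
In both cases $\psi\ge0$ and $\psi(0,y)\le1$. Also $v=-\partial_u\psi$ takes values in $[-1,1]$ and is $1$-Lipschitz in $u$. Let $g(\bx)=\E[v(H(\bx),y)\mid\bx]$. We can sample from $D_g$ by randomly rounding $v(H(\bx),y)$ to a sign.

Let $\gamma$ be the largest power of two that is at most $\min\{\eps/8,1/(3S)\}$. In each round, the candidates are $-h$ and the outputs of $O(S\log(1/\gamma))$ runs of Lemma~\ref{lem:weak}. Estimate $\langle g,\phi\rangle_D$ within $\gamma/4$ for every candidate $\phi$. If some estimate is at least $3\gamma/4$, add $(\gamma/2)\phi$ to $H$. Otherwise, stop and output $h$.

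An update lowers $\E[\psi(H(\bx),y)]$ by at least $\gamma^2/4-\gamma^2/8$, so there are at most $8/\gamma^2$ updates. Each one adds polynomially many gates to the circuit for $H$. With probability at least $2/3$, all estimates are accurate, and a candidate with correlation at least $\gamma$ appears in every round in which $g$ is $\tau$-biased. In that event the final $g$ is not $\tau$-biased. By Lemma~\ref{lem:fourier}, for $C$ large enough,
\begin{equation}\label{eq:stop}
\langle g,-h\rangle_D\le\eps/8\qquad\text{and}\qquad|\langle g,f\rangle_D|\le\eps/8\ \text{ for every halfspace }f .
\end{equation}

Consider classification. Where $h\ne y$, we have $W(yH)=1$. Where $h=y$, we have $y(f-h)\le0$ and $W(yH)\le1$. Hence, for every halfspace $f$,
\[
2\big(\pr[h\ne y]-\pr[f\ne y]\big)=\E[y(f-h)]\le\E[W(yH)\,y(f-h)]=\langle g,f-h\rangle_D\le\eps/4 .
\]
If $y$ is the majority of halfspaces $f_1,\dots,f_p$, then $y\sum_lf_l\ge1$, and therefore
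\[
\pr[h\ne y]\le\E[W(yH)]\le\sum_l\langle g,f_l\rangle_D\le p\eps/8 .
\]

Consider regression. Replacing a ReLU $f$ by $\bar f=\min\{f,1\}$ does not increase its error, and
\begin{equation}\label{eq:layer}
\bar f(\bx)=\frac12+\frac12\int_0^1\sign(\langle\bw,\bx\rangle-\theta-t)\,dt .
\end{equation}
So $\langle g,\bar f\rangle_D\le\eps/8$ by \eqref{eq:stop}. By convexity,
\[
\E[(y-h)^2]-\E[(y-\bar f)^2]\le2\E[(y-h)(\bar f-h)]=4\langle g,\bar f-h\rangle_D\le\eps .
\]

\emph{Part (ii).} Let $\delta=\eps/(100\sqrt n)$ and $B=\lceil100n/(\eps\delta)\rceil$. Let $\bar\bx$ be the point of $\X$ nearest to $\bx/\delta$. By Chebyshev's inequality, $\|\bx\|_\infty\le B\delta$ except with probability $\eps/100$. In that case $\|\bx-\delta\bar\bx\|_2\le\eps/200$. A standard Gaussian lies within distance $\eps/200$ of a fixed hyperplane with probability at most $\eps/100$. Hence $\pr[f(\bx)\ne f(\delta\bar\bx)]\le\eps/50$ for every halfspace $f$.

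By \eqref{eq:layer}, every ReLU $f$ then has $\E|\bar f(\bx)-\bar f(\delta\bar\bx)|\le\eps/50$. So the squared error of $\bar f$ changes by at most $4\eps/50$. The learner in part (i) competes with all halfspaces and all the functions $\bar f$. Running it on the examples $(\bar\bx,y)$ with error $\eps/2$, and composing its hypothesis with the rounding map, therefore solves the Gaussian problem.
\end{proof}

\end{document}
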